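\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\was}{\mathcal{W}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Path-space splitting and the parallel complexity\\ of log-concave sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The proximal Langevin algorithm applies a potential step and a noise step in turn. We split the equation for its whole trajectory instead, and show that $n$ steps can be reproduced in about $\sqrt n$ parallel rounds for every convex potential. This leads to the exact asymptotic number of rounds of polynomially many gradient queries needed to sample a strongly log-concave distribution in dimension $d$ with condition number $\kappa$. For fixed $\kappa>1$, and for $\kappa$ growing as $d^{o(1)}$, it is
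\[
(1+o(1))\,\frac{\log d}{-2\log(1-\kappa^{-1/2})},
\]
or about $\frac12\sqrt\kappa\log d$ for large $\kappa$. The lower bound holds for all randomized algorithms. Exact proximal queries, which make minimization trivial, strictly reduce this number. For large $\kappa$, they reduce it by no more than a universal factor.
\end{abstract}

\section{Introduction}

In this paper, we determine how many rounds of parallel gradient queries it takes to sample from a smooth, strongly log-concave distribution, including the leading constant. The optimal algorithm comes from operator splitting. \citet{bernton} identified the proximal Langevin algorithm \citep{pereyra} with a Lie--Trotter splitting of the gradient flow of \citet{jko}, and suggested that other splitting schemes from optimization might also produce samplers. We take up this suggestion with the Peaceman--Rachford scheme, which we apply to trajectories rather than to their laws.

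Let $\pi\propto e^{-V}$ be a distribution on $\R^d$, where $V$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and has a known minimizer. It is the stationary law of the diffusion
\begin{equation}\label{eq:langevin}
dY(t)=-\nabla V(Y(t))\,dt+\sqrt2\,dW(t).
\end{equation}
The complexity of minimizing such a function in high dimension is known precisely. The triple momentum method of \citet{vanscoy} reduces the distance to the minimizer at the rate $1-\kappa^{-1/2}$ per gradient, and no first-order method has a better rate \citep{drori}. It is natural to ask for an equally precise statement about sampling.

We give one for the number of sequential rounds, when many queries can be made in each round. Parallel samplers based on Picard iteration were developed by \citet{shenlee} and \citet{anari}, and \citet{zhou} reduced the dependence on dimension to a single logarithm. These bounds are at least linear in $\kappa$. \citet{dogariu} proved that $\Theta_\kappa(\log d)$ rounds are necessary and sufficient for fixed $\kappa$. That paper also considers growing condition numbers, and we do not claim that a gradient lower bound increasing with $\kappa$ is new in itself. For the total number of gradient queries, \citet{chewi} obtained lower bounds of order $\sqrt\kappa\log d$ in high dimension. Their targets are Gaussian, and can be learned in one round of $d$ queries. Finally, kinetic Langevin dynamics converge at an accelerated rate \citep{cao,lu}. Running Picard iteration on short pieces of those dynamics can be expected to give $\sqrt\kappa$ rounds up to several logarithmic factors.

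Our results are expressed through the two rates
\begin{equation}
\alpha=\alpha(\kappa)=1-\frac1{\sqrt\kappa},\qquad
\beta=\beta(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<\alpha .
\end{equation}
With gradient queries, the optimal number of rounds is asymptotic to $\log d/(2\log(1/\alpha))$, for every fixed total variation tolerance in $(0,1)$. Thus parallel sampling costs, to leading order, exactly as much as reducing the distance to an unknown minimizer by a factor $\sqrt d$. With proximal queries, $\alpha$ can be replaced by $\beta$ in the upper bound, but order $\sqrt\kappa\log d$ rounds remain necessary. In particular, exact access to the proximal operator cannot remove the condition number from sampling, as it does from optimization.

Several ingredients come from optimization. Viewing an evolution equation as a sum of monotone operators on paths is classical \citep{brezis}, as are Peaceman--Rachford splitting \citep{lions} and its rate $\beta$ \citep{giselsson}. Acceleration for the sum of a gradient and a monotone operator appears in \citet{chenlan}; the version below extends the triple momentum method. Our gradient lower bound uses a chain in the spirit of \citet{drori}, hidden in random directions as in \citet{nemirovski} and \citet{diakonikolas}. \citet{woodworth} used chains with flat regions against proximal queries to the individual terms of a sum. Our proximal lower bound allows queries to the whole potential, and relies on an entropic effect that is absent from optimization.

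Section \ref{sec:notation} fixes the query model. Section \ref{sec:splitting} develops the splitting schemes, Section \ref{sec:sampling} gives the sampler, the lower bounds and the resulting rates, and Section \ref{sec:conclusion} discusses what remains open. The two appendices contain the proofs.

\subsection{Notation and definitions}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max(t,0)$, $\was_2$ for the $2$-Wasserstein distance and $\mathcal H(\cdot|\pi)$ for relative entropy. The letters $c,C$ denote positive universal constants. A function is $L$-smooth if its gradient is $L$-Lipschitz, and Hessian bounds are understood almost everywhere. For a proper, lower semicontinuous convex $V$, let $\prox_V^t(y)$ be the minimizer of $V(x)+\|x-y\|^2/(2t)$.

For $\kappa>1$, let $\mathcal C(d,\kappa)$ be the class of $1$-strongly convex, $\kappa$-smooth functions on $\R^d$ with $\nabla V(0)=0$. An algorithm of \emph{width} $Q$ makes at most $Q$ queries in each round. The queries and the final output are measurable functions of its own randomness and the answers from earlier rounds. We define
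\[
R_\nabla=R_\nabla(d,\kappa,Q,\varepsilon)
\]
as the least number of rounds in which such an algorithm, querying $V$ and $\nabla V$, can output a point whose law is within $\varepsilon$ of $\pi$ in total variation for every $V\in\mathcal C(d,\kappa)$. The number $R_{\prox}$ is defined in the same way, except that the algorithm may also query $\prox_V^t(y)$ for any $t>0$ and $y$. The lower bounds allow unlimited computation between rounds. Our algorithms only form linear combinations of vectors.

\section{Operator splitting on path space}\label{sec:splitting}

Fix $h>0$ and vectors $b_1,\dots,b_n\in\R^d$, and consider
\begin{equation}\label{eq:chain}
X_0=0,\qquad X_j=\prox_V^h(X_{j-1}+b_j),\quad j=1,\dots,n.
\end{equation}
If $b_1\sim\rho^0$ and the other $b_j$ are independent $\mathcal N(0,2hI)$ vectors, these are the half-steps of the proximal Langevin algorithm. Adding a fresh $\mathcal N(0,2hI)$ vector to $X_j$ gives the law $\rho^j$ of the $j$th iterate of JKO splitting.

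Regard $X=(X_1,\dots,X_n)$ as one vector in $(\R^d)^n$. Let $S$ be the shift, $(Sx)_j=x_{j-1}$ with $x_0=0$, and put $\mathbf V(x)=\sum_jV(x_j)$. Then \eqref{eq:chain} is equivalent to
\begin{equation}\label{eq:path}
AX+\partial\mathbf V(X)\ni\xi,\qquad A=\frac{I-S}{h},\quad \xi=\frac bh.
\end{equation}
Both operators are monotone; for $A$ this follows from $\|S\|\le1$. The operator $\partial\mathbf V$ acts separately at each time, so its resolvent takes one round of $n$ queries. The resolvent of $A$ takes no queries. It is a linear recursion with scalar coefficients, which prefix sums solve with $O(nd)$ operations in depth $O(\log n)$.

\subsection{The Peaceman--Rachford scheme}

For $\sigma>0$, start from $z^0=0$ and iterate
\begin{equation}\label{eq:PR}
v^k=2\prox_{\mathbf V}^\sigma(z^k)-z^k,\qquad
x^k=(I+\sigma A)^{-1}(v^k+\sigma\xi),\qquad
z^{k+1}=2x^k-v^k.
\end{equation}
The noise is drawn once and then held fixed. The path $x^k$ is available after $k+1$ rounds.

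\begin{theorem}\label{thm:forward}
Let $V:\R^d\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. If $1\le k<n$ and $\sigma=hn/k$, then for every $b$,
\[
\|x^k-X\|\le\frac nk\,\bigl(3\|X\|+\|b\|\bigr)\exp\Bigl(-\frac{k^2}{2n}\Bigr).
\]
\end{theorem}

Thus $O(\sqrt{n\log(n/\varepsilon)})$ rounds reproduce $n$ steps with error $\varepsilon(\|X\|+\|b\|)$. Neither smoothness nor strong convexity is needed, and constraints are allowed. The estimate is pathwise, so the bounds of \citet{bernton} on the distance to the gradient flow transfer to the parallel scheme. It is a nonlinear counterpart of the approximation of $t^n$ by polynomials of degree about $\sqrt n$ \citep{newman}.

\subsection{A scheme that uses only gradients}

Now let $V\in\mathcal C(d,\kappa)$. The function $f=\mathbf V-\frac12\|\cdot\|^2$ is convex and $L$-smooth with $L=\kappa-1$. Set
\[
\sigma=\frac1{L(1-\alpha^2)},\qquad \sigma_-=\alpha^2\sigma,\qquad \sigma_+=(2-\alpha^2)\sigma .
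\]
We replace the proximal step by one gradient evaluation at an averaged point. Starting from $z^0=p^0=0$, iterate
\begin{equation}\label{eq:acc}
\begin{aligned}
y^k&=(1-\alpha^2)z^k+\alpha^2p^k, & g^k&=\nabla f(y^k),\\
p^{k+1}&=y^k-g^k/L, & v^k&=z^k-2\sigma g^k,\\
x^k&=\bigl(I+\sigma_+(I+A)\bigr)^{-1}(v^k+\sigma_+\xi),\quad & z^{k+1}&=x^k+\frac{\sigma_-}{\sigma_+}(x^k-v^k).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:linear}
Let $V\in\mathcal C(d,\kappa)$. For all $h$, $n$ and $b$, the scheme \eqref{eq:acc} satisfies
\[
\|x^k-X\|\le2\sqrt\kappa\,\alpha^k\|X\|.
\]
The scheme \eqref{eq:PR} with $\sigma=\kappa^{-1/2}$ satisfies the same bound with $\beta$ in place of $\alpha$.
\end{theorem}

These rates do not depend on the step size or the time horizon. A finer or longer trajectory costs only width.

\section{Parallel Langevin Monte Carlo}\label{sec:sampling}

Theorem \ref{thm:linear} controls the error at a random time, and hence gives a Wasserstein guarantee. To obtain total variation without changing the leading constant, we follow it with a second, very short trajectory. For $\varepsilon\in(0,1)$, put $\ell=\log(e\kappa d/\varepsilon)$, $B=e^{\sqrt\ell}$, and
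\[
\delta=\frac{\varepsilon}{4\sqrt{\kappa B}},\qquad
n'=\Bigl\lceil\frac{1296\kappa^2d}{\varepsilon^2}\Bigr\rceil,\qquad
h=\frac1{\kappa Bn'},\qquad
n=2\Bigl\lceil\frac2h\log\frac{3\sqrt d}{\delta}\Bigr\rceil .
\]
The sampler has three steps, and all its random draws are independent.
\begin{enumerate}
\item Draw $b_1,\dots,b_n\sim\mathcal N(0,2hI)$. Run \eqref{eq:acc} up to the index
$k=\lceil\log(36\kappa\sqrt{dB}/\varepsilon)/\log(1/\alpha)\rceil$.
Let $b_1'=x^k_J$, with $J$ uniform on $\{n/2+1,\dots,n\}$.
\item Draw $b_2',\dots,b_{n'}'\sim\mathcal N(0,2hI)$. From $Z^0=0$, perform $k'=\lceil\log(4\sqrt{d/h}/\varepsilon)/\sqrt\ell\,\rceil$ Picard iterations
\begin{equation}\label{eq:picard}
Z^{i+1}_j=\sum_{l\le j}\bigl(b_l'-h\nabla V(Z^i_l)\bigr),\qquad j=1,\dots,n'.
\end{equation}
\item Output $Z^{k'}_{J'}+\eta$, with $J'$ uniform on $\{1,\dots,n'\}$ and $\eta\sim\mathcal N(0,2hI)$.
\end{enumerate}

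\subsection{Convergence analysis}

\begin{theorem}\label{thm:upper}
For every $V\in\mathcal C(d,\kappa)$, the law of the output is within $\varepsilon$ of $\pi$ in total variation. The width is at most $C\kappa^3d\varepsilon^{-2}\ell e^{\sqrt\ell}$, and the number of rounds is at most
\[
\frac{\log(36\kappa\sqrt d/\varepsilon)+\frac12\sqrt\ell}{\log(1/\alpha)}+C\sqrt\ell
\;=\;O(\sqrt\kappa\,\ell).
\]
With proximal queries, the same holds with $\beta$ in place of $\alpha$, by using \eqref{eq:PR} in the first step.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1)$ and $\kappa_1>1$. As $d\to\infty$, uniformly over $\kappa\ge\kappa_1$ and $Q\ge1$,
\[
R_\nabla\ge\frac{1-o(1)}{2\log(1/\alpha)}\,\log\frac{d}{\kappa^3\log(Qd)\log^6d}.
\]
This remains true for any local oracle, meaning one that gives the same answer at $x$ for two potentials that agree near $x$.
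\end{theorem}

A proximal query is not local. With a large step it can move along an entire chain of hidden directions at once. We prevent this by joining the links of the chain through auxiliary variables. Entropy holds these variables nearly fixed under $\pi$, whereas they move easily in the minimization that defines the proximal operator.

\begin{theorem}\label{thm:prox}
There are universal constants $\kappa_0,c>0$ such that, if $\kappa_0\le\kappa\le d^c$, $Q\le\exp(d^c)$ and $\varepsilon\le0.99$, then
\[
R_{\prox}\ge c\sqrt\kappa\,\log d .
\]
\end{theorem}

Taking $Q=1$ gives the same bound on the total number of queries of any sequential proximal sampler.

\subsection{Explicit rates}

Our main result follows directly from Theorems \ref{thm:upper}--\ref{thm:prox}.

\begin{corollary}\label{cor:main}
Fix $\varepsilon\in(0,1)$, $\kappa_1>1$ and $a>0$. Let $d\to\infty$ with $\kappa_1\le\kappa\le d^{o(1)}$ and $d^{1+a}\le Q\le\exp(d^{o(1)})$. Then
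\[
R_\nabla=(1+o(1))\frac{\log d}{2\log(1/\alpha)},\qquad
R_{\prox}\le(1+o(1))\frac{\log d}{2\log(1/\beta)}.
\]
If also $\kappa\ge\kappa_0$ and $\varepsilon\le0.99$, then $R_{\prox}=\Theta(\sqrt\kappa\log d)$.
\end{corollary}

The same theorems give $R_\nabla=\Theta(\sqrt\kappa\log d)$ throughout the range $\kappa_1\le\kappa\le d^{1/3-a}$, for polynomial widths $Q\ge d^3$.

The upper bound also applies to non-smooth targets, by Moreau--Yosida smoothing as in \citet{dmp}, followed by rejection.

\begin{corollary}\label{cor:nonsmooth}
The following targets can be sampled to total variation error $\varepsilon$, with width polynomial in $d$, $1/\varepsilon$ and $K$, in $O(\sqrt K\log(Kd/\varepsilon))$ rounds.
\begin{enumerate}
\item[(a)] The law with potential $f+g$, where $f$ is $\lambda$-strongly convex and $M$-smooth, $g$ is convex and $L$-Lipschitz, and the minimizer is known. Here $K=1+(M+L^2)/\lambda$, and the queries are to $\nabla f$, $g$ and $\prox_g$.
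\item[(b)] The uniform law on a convex body $\Omega$ lying between the centered balls of radii $r$ and $R$. Here $K=1+(dR/r)^2$, and the queries are projections onto $\Omega$.
\end{enumerate}
\end{corollary}

Part (a) is the class treated by \citet{bernton}. In part (b), the number of rounds is, up to logarithms, the square root of the bound $(dR/r)^2$ on the number of steps of hit-and-run \citep{lovasz}, which uses the weaker membership oracle.

\section{Conclusion}\label{sec:conclusion}

Once the noise is fixed, a proximal Langevin trajectory solves a monotone equation with the same condition number as the potential. Optimal splitting methods for that equation yield a sampler whose number of gradient rounds is optimal to leading order.

Three questions remain. We have determined the order of $R_{\prox}$ but not its constant. Our lower bounds require the dimension to exceed a power of $\kappa$, and we have no matching lower bounds for Corollary \ref{cor:nonsmooth}. Finally, we have not optimized the width, and our results do not determine the optimal total number of queries.

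\appendix

\section{Proofs of the upper bounds}

We first prove the deterministic estimates for the two splitting schemes, and then analyze the sampler. We use two inequalities from \citet[Theorems 2.1.5 and 2.1.12]{nesterov}. If $f$ is convex and $L$-smooth, and $V$ is $1$-strongly convex and $\kappa$-smooth, then
\begin{align}
f(y')&\ge f(y)+\ip{\nabla f(y)}{y'-y}+\tfrac1{2L}\|\nabla f(y')-\nabla f(y)\|^2,\label{eq:interp}\\
(\kappa+1)\ip{\nabla V(y')-\nabla V(y)}{y'-y}&\ge\kappa\|y'-y\|^2+\|\nabla V(y')-\nabla V(y)\|^2.\label{eq:coco}
\end{align}
Also, if $Y\in\R^n$ has an $a$-strongly convex potential with minimizer $y^*$, integration by parts gives
\begin{equation}\label{eq:moment}
\E\|Y-y^*\|^2\le n/a.
\end{equation}

\begin{lemma}\label{lem:cayley}
Suppose that $2\ip xe\ge\gamma(\|x\|^2+\|e\|^2)$ in an inner product space, where $0\le\gamma<1$. Then $\|x\|\le\|x+e\|$ and $\|x-e\|^2\le\frac{1-\gamma}{1+\gamma}\|x+e\|^2$.
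\end{lemma}

\begin{proof}
With $E=\|x\|^2+\|e\|^2$, we have $\|x+e\|^2\ge(1+\gamma)E$ and $\|x-e\|^2\le(1-\gamma)E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forward}]
By \eqref{eq:path}, the scheme \eqref{eq:PR} has the fixed point
\[
x^*=X,\qquad z^*=X+\sigma(\xi-AX),\qquad v^*=X-\sigma(\xi-AX).
\]
Write a tilde for the difference between an iterate and its fixed value. Then
\begin{equation}\label{eq:diff}
\tilde v^i=(I+\sigma A)\tilde x^i,\qquad \tilde z^{i+1}=(I-\sigma A)\tilde x^i.
\end{equation}
Put $\gamma=k/n$ and $\|x\|_\gamma^2=\sum_j(1-\gamma^2)^j\|x_j\|^2$. The map $2\prox_V^\sigma-I$ is nonexpansive at each time, so $\|\tilde v^i\|_\gamma\le\|\tilde z^i\|_\gamma$. For $e=\sigma Ax=(I-S)x/\gamma$ we have
\[
\|x-\gamma e\|_\gamma^2=\|Sx\|_\gamma^2\le(1-\gamma^2)\|x\|_\gamma^2.
\]
Expanding the square gives the hypothesis of Lemma \ref{lem:cayley} in this norm. Hence $\|\tilde x^k\|_\gamma\le(\frac{1-\gamma}{1+\gamma})^{k/2}\|z^*\|_\gamma$, and
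\[
\|\tilde x^k\|\le(1-\gamma^2)^{-n/2}\Bigl(\frac{1-\gamma}{1+\gamma}\Bigr)^{\gamma n/2}\|z^*\|\le e^{-n\gamma^2/2}\|z^*\|.
\]
The last step uses $(1+\gamma)\log(1+\gamma)+(1-\gamma)\log(1-\gamma)\ge\gamma^2$. Finally, $\|z^*\|\le\|X\|+(\|b\|+2\|X\|)/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Consider \eqref{eq:PR} first. Let $x=\prox^\sigma_{\mathbf V}(z^k)-X$ and $e=\sigma(\nabla\mathbf V(X+x)-\nabla\mathbf V(X))$, so that $\tilde z^k=x+e$ and $\tilde v^k=x-e$. By \eqref{eq:coco}, Lemma \ref{lem:cayley} applies with $\gamma=2\sqrt\kappa/(\kappa+1)$ and gives $\|\tilde v^k\|\le\beta\|\tilde z^k\|$. Applied to \eqref{eq:diff} with $\gamma=0$, it shows that $\|\tilde x^k\|$ and $\|\tilde z^{k+1}\|$ are at most $\|\tilde v^k\|$. The claim follows from $\|z^*\|=\|X+\sigma\nabla\mathbf V(X)\|\le(1+\sqrt\kappa)\|X\|$.

For \eqref{eq:acc}, note that $\sigma_\pm=\sigma\pm1/L$. With $g^*=\nabla f(X)=\xi-(I+A)X$, a fixed point is
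\[
x^*=y^*=X,\qquad p^*=X-g^*/L,\qquad z^*=X+\sigma_-g^*,\qquad v^*=X-\sigma_+g^*.
\]
The last line of \eqref{eq:acc} gives
\[
\tilde v^k=(1+\sigma_+)\tilde x^k+\sigma_+A\tilde x^k,\qquad
\tilde z^{k+1}=(1-\sigma_-)\tilde x^k-\sigma_-A\tilde x^k.
\]
Since $\kappa=(1-\alpha)^{-2}$, we have $\sigma=(1-\alpha)/(\alpha(2-\alpha)(1+\alpha))$. It follows that $1-\sigma_-=\alpha(1+\sigma_+)$. Also $0\le\sigma_-\le\alpha\sigma_+$. Expanding both squares and using $\ip{\tilde x^k}{A\tilde x^k}\ge0$, we obtain
\begin{equation}\label{eq:linstep}
\|\tilde z^{k+1}\|\le\alpha\|\tilde v^k\|,\qquad\|\tilde x^k\|\le\|\tilde v^k\|.
\end{equation}

Next, set $y^{-1}=0$ and $g^{-1}=\nabla f(0)=0$, which is consistent with $p^0=0$. Let $\bar f(y)=f(y)-f(X)-\ip{g^*}{y-X}$ and $D_k=\bar f(y^k)-\|\tilde g^k\|^2/(2L)$. By \eqref{eq:interp}, $D_k\ge0$. Applying \eqref{eq:interp} to $\bar f$ with $y=y^k$, and with $y'=X$ and $y'=y^{k-1}$ in turn, gives
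\[
D_k\le\ip{\tilde g^k}{\tilde p^{k+1}},\qquad D_k-D_{k-1}\le\ip{\tilde g^k}{\tilde p^{k+1}-\tilde p^k}.
\]
Add these with weights $1-\alpha^2$ and $\alpha^2$. As $\tilde p^{k+1}-\alpha^2\tilde p^k=(1-\alpha^2)(\tilde z^k-\sigma\tilde g^k)$, the result is
\[
D_k-\alpha^2D_{k-1}\le(1-\alpha^2)\ip{\tilde g^k}{\tilde z^k-\sigma\tilde g^k}
=\frac{1-\alpha^2}{4\sigma}\bigl(\|\tilde z^k\|^2-\|\tilde v^k\|^2\bigr).
\]
Together with \eqref{eq:linstep}, this shows that $\Phi_k=\|\tilde v^k\|^2+4\sigma D_k/(1-\alpha^2)$ satisfies $\Phi_k\le\alpha^2\Phi_{k-1}$ for $k\ge1$. For $k=0$, we use $\|g^*\|\le L\|X\|$ and $D_{-1}\le L\|X\|^2/2$ to get
\[
\Phi_0\le\|z^*\|^2+\frac{4\sigma D_{-1}}{1-\alpha^2}\le\frac{3\|X\|^2}{(1-\alpha^2)^2}\le3\kappa\|X\|^2.
\]
Therefore $\|\tilde x^k\|^2\le\Phi_k\le3\kappa\alpha^{2k}\|X\|^2$.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $V\in\mathcal C(d,\kappa)$, $h\le1/\kappa$, and let all the $b_j$ in \eqref{eq:chain} be independent $\mathcal N(0,2hI)$ vectors. Then $\E\|X_j\|^2\le d$, and the law of $X_j$ is within $(1+h)^{-j}\sqrt d+3\kappa\sqrt{dh}$ of $\pi$ in $\was_2$.
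\end{lemma}

\begin{proof}
The map $\prox_V^h$ fixes $0$ and is $(1+h)^{-1}$-Lipschitz. Hence
\begin{equation}\label{eq:rec}
(1+h)^2\,\E\|X_j\|^2\le\E\|X_{j-1}\|^2+2hd,
\end{equation}
which gives the first claim by induction. Let $Y$ be a stationary solution of \eqref{eq:langevin} whose noise increments are the $b_j$. Then $Y(jh)=\prox_V^h(Y((j-1)h)+b_j+e_j)$, where
\[
e_j=\int_{(j-1)h}^{jh}\bigl(\nabla V(Y(jh))-\nabla V(Y(t))\bigr)\,dt.
\]
Since $\E_\pi\|\nabla V\|^2=\E_\pi\Delta V\le\kappa d$, we have $\|e_j\|_{L^2}\le\kappa h(\sqrt{2dh}+h\sqrt{\kappa d})\le3\kappa h\sqrt{dh}$. Thus $a_j=\|X_j-Y(jh)\|_{L^2}$ satisfies $(1+h)a_j\le a_{j-1}+3\kappa h\sqrt{dh}$, and $a_0\le\sqrt d$ by \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Theorem \ref{thm:linear} and Lemma \ref{lem:bias},
\[
\E\|x^k_J-X_J\|^2\le\frac2n\,\E\|x^k-X\|^2\le8\kappa d\,\alpha^{2k}\le\frac{\delta^2}9.
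\]
For $j>n/2$, each of the two error terms in Lemma \ref{lem:bias} is at most $\delta/3$. So the law $\rho^0$ of $b_1'$ satisfies $\was_2(\rho^0,\pi)\le\delta$.

Let $Z$ be the exact trajectory \eqref{eq:chain} driven by $b'$, and let $\rho^j$ be the law of $Z_j+\eta$. The discrete evolution variational inequality of \citet[Lemma A.1 and Section 4.2]{bernton} gives
\[
\mathcal H(\rho^{j+1}|\pi)\le\frac{\was_2^2(\rho^j,\pi)-\was_2^2(\rho^{j+1},\pi)}{2h}+\kappa hd.
\]
It extends to an initial law without a density by approximation and lower semicontinuity. Averaging over $j$, as in \citet{dmm}, bounds the relative entropy of the law of $Z_{J'}+\eta$ by $\delta^2/(2n'h)+\kappa hd\le\varepsilon^2/16$. By Pinsker's inequality, that law is within $\varepsilon/4$ of $\pi$ in total variation.

The path $Z$ is a fixed point of \eqref{eq:picard}. This iteration contracts the norm $\max_j\|\cdot\|_{L^2}$ by the factor $\kappa hn'=1/B$. Since $\|b_1'\|_{L^2}\le2\sqrt d$, the recursion \eqref{eq:rec} gives $\|Z_j\|_{L^2}\le2\sqrt d$. Consequently
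\[
\|Z_j^{k'}-Z_j\|_{L^2}\le2\sqrt d\,B^{-k'}\le\varepsilon\sqrt h/2.
\]
The total variation distance between $\mathcal N(x,2hI)$ and $\mathcal N(x',2hI)$ is at most $\|x-x'\|/\sqrt h$. Replacing $Z$ by $Z^{k'}$ therefore adds at most $\varepsilon/2$ to the error.

There are $k+1+k'$ rounds, with $k'=O(\sqrt\ell)$, and the width is $\max(n,n')$. The proof with $\beta$ is identical.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nonsmooth}]
In each case we give a proposal with condition number at most $K$, and a rejection rule with acceptance probability at least $c$. It then suffices to run $O(\log(2/\varepsilon))$ copies of the sampler in parallel, each to accuracy $\varepsilon'=c\varepsilon^2$, and return the first accepted point.

For (a), rescale so that $\lambda=1$, and let $\bar g$ be the Moreau envelope of $g$ with parameter $L^{-2}$. It is convex and $L^2$-smooth, and $0\le g-\bar g\le1/2$. Propose from the potential $f+\bar g$ and accept with probability $e^{\bar g-g}$. The minimizer of $f+\bar g$ is within distance $1$ of the known one. Accelerated gradient descent thus finds a point with gradient norm at most $\varepsilon'$ in $O(\sqrt K\log(K/\varepsilon'))$ rounds. Subtracting a linear function makes this point the exact minimizer. By the log-Sobolev and Pinsker inequalities, this changes the proposal by at most $\varepsilon'$ in total variation.

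For (b), propose from the potential
\[
U(x)=\frac{d^2}{2r^2}\operatorname{dist}(x,\Omega)^2+\frac{\|x\|^2}{2R^2},
\]
and accept with probability $1_\Omega(x)\exp(\|x\|^2/(2R^2)-1/2)$. The $t$-neighborhood of $\Omega$ lies in $(1+t/r)\Omega$, so
\[
\int e^{-U}\le\operatorname{vol}(\Omega)\int_0^\infty(1+s/d)^d\,se^{-s^2/2}\,ds\le C\operatorname{vol}(\Omega).
\]
The acceptance probability $e^{-1/2}\operatorname{vol}(\Omega)/\int e^{-U}$ is therefore at least $c$.
\end{proof}

\section{Proofs of the lower bounds}

Both proofs use a potential $V$ built from a uniformly random orthonormal system $u_0,\dots,u_N$, together with truncations $V_k$ that depend only on $u_0,\dots,u_k$. In the \emph{ideal run} of an algorithm, round $k+1$ is answered using $V_k$. We let the algorithm act arbitrarily on answers that are inconsistent with its class. If every ideal answer is also the correct answer for $V$, then the ideal run equals the real run.

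A random vector has \emph{level} $j$ if it is a function of $u_0,\dots,u_{j-1}$ and the algorithm's randomness. In the ideal run, the queries of round $k+1$ have level $k$, their answers have level $k+1$, and the output after $r$ rounds has level $r$.

\begin{lemma}\label{lem:hide}
Suppose the $u_i$ lie in $\R^n$ with $N\le n/2$, and consider $T$ vectors of given levels. With probability at least $1-2T(N+1)e^{-w^2/100}$, each such vector $v$ with $\|v\|\le5\sqrt n$ satisfies $|\ip{u_i}v|\le w$ for all $i$ greater than or equal to its level.
\end{lemma}

\begin{proof}
Given $u_0,\dots,u_{j-1}$, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $n-j\ge n/2$. The spherical cap estimate bounds the conditional probability of $|\ip{u_i}v|>w$ by $2\exp(-(n-j)w^2/(2\|v\|^2))$. Now take a union bound.
\end{proof}

\begin{lemma}\label{lem:cutoff}
Fix a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ that is constant near $0$. Let $P:\R^n\to\R$ be convex, $\Gamma$-Lipschitz and $L$-smooth, with $P(0)=0$. Then $\chi(\|x\|/\sqrt n)P(x)$ is $C\Gamma$-Lipschitz, and its Hessian has eigenvalues in $[-C\Gamma/\sqrt n,\,L+C\Gamma/\sqrt n]$. Here $C$ depends only on $\chi$.
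\end{lemma}

\begin{proof}
The first two derivatives of the cutoff have norms at most $C/\sqrt n$ and $C/n$. On its support, $|P|\le C\Gamma\sqrt n$. Apply the product rule.
\end{proof}

\subsection{Local queries}

Let $\kappa'>1$, $L=\kappa'-1$, $a=\alpha(\kappa')$ and $\Lambda_i=\Lambda a^i$, where $\Lambda>0$. Fix $w>0$. For $p=(p_0,\dots,p_r)$, with the convention $p_{r+1}=0$, define
\begin{align*}
H(p)&=-\Lambda_0p_0+\sum_{i=1}^{r+1}\Lambda_i\Bigl(p_{i-1}-p_i-\frac{\Lambda_{i-1}}L-3w\Bigr)_+,\\
F(y)&=\min_p\Bigl\{H(p)+\frac L2\|y-p\|^2\Bigr\}.
\end{align*}
Define $H_k$ and $F_k$ by keeping only the terms $i\le k$ in the sum. Then $F_k$ depends only on $y_0,\dots,y_k$. The function $F$ is convex and $L$-smooth. The $i$th coordinate of any subgradient of $H$ is at most $\Lambda_i$ in absolute value. Hence $H$ and $F$ are Lipschitz with constant $\Lambda/\sqrt{1-a^2}\le\Lambda(\kappa')^{1/4}$.

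\begin{lemma}\label{lem:chain}
(i) If $0\le k\le r$ and $|y_i|<3w/2$ for all $i\ge k$, then $F(y)=F_k(y)$.

(ii) The minimizer of $\frac12\|y\|^2+F(y)$ is within $3w(r+1)^{3/2}$ of the point $y^\circ$ with $y_i^\circ=(1-a)\Lambda_i$.
\end{lemma}

\begin{proof}
For (i), let $p$ attain the minimum defining $F_k(y)$. Then $p_i=y_i$ for $i>k$, and optimality in the $k$th coordinate gives $0\le p_k-y_k\le\Lambda_k/L$. All terms of $H$ with $i>k$ therefore vanish at $p$. Since $H\ge H_k$ everywhere, the two minima agree.

For (ii), first take $w=0$, and let $p=\kappa'y^\circ/L$. As $\kappa'(1-a)^2=1$, we have $p_{i-1}-p_i=\Lambda_{i-1}/L$ for $1\le i\le r$, and $p_r\ge\Lambda_r/L$. Each positive part thus admits the slope $1$ at $p$. So the vector with coordinates $\Lambda_{i+1}-\Lambda_i=-y_i^\circ$ belongs to $\partial H(p)$. This vector equals $L(y^\circ-p)$, which shows that $\nabla F(y^\circ)=-y^\circ$. Hence $y^\circ$ is the minimizer.

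Call this function $\bar F$. For general $w$ we have $F(y)=\bar F(y-\tau)+\text{const}$, where $\tau_i=3w(r+1-i)$. The minimizer is then $\tau+\prox^1_{\bar F}(-\tau)$. Since $I-\prox^1_{\bar F}$ is nonexpansive, it is within $\|\tau\|\le3w(r+1)^{3/2}$ of $y^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\delta=1/\log d$ and $\kappa'=\kappa-\delta(\kappa+1)$. For large $d$ we have $\kappa'>1$, and $\log a/\log\alpha\to1$ uniformly in $\kappa\ge\kappa_1$. It suffices to show that every algorithm with
\begin{equation}\label{eq:r}
0\le r\le\frac1{2\log(1/a)}\log\frac d{\kappa^3\log(Qd)\log^6d}
\end{equation}
rounds has error $1-o(1)$ on some potential. Note that \eqref{eq:r} implies $\kappa\le d^{1/3}$ and $r+1\le\sqrt\kappa\log d=o(d)$.

\emph{The potential.} Take $w=20\sqrt{\log(Qd)}$ and $\Lambda=c\delta\sqrt d\,\kappa^{-1/4}$. Let $U$ have columns $u_0,\dots,u_r\in\R^d$. Choose $\chi$ equal to $1$ on $[3/4,3/2]$ and supported in $(1/2,2)$, and set
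\[
V(x)=\tfrac12\|x\|^2+\chi(\|x\|/\sqrt d)\bigl(F(U^\top x)-F(0)\bigr).
\]
For small $c$, Lemma \ref{lem:cutoff} places the eigenvalues of its Hessian in $[1-\delta,\kappa'+\delta]=[1-\delta,(1-\delta)\kappa]$. Also $\nabla V(0)=0$. After a known dilation, $V$ therefore belongs to $\mathcal C(d,\kappa)$. Define $V_k$ by replacing $F(U^\top x)$ with $F_k(U^\top x)$, and let
\[
E_U=\{x:\|x\|\le2\sqrt d,\ \ip{u_r}x>w\}.
\]

\emph{The algorithm misses $E_U$.} Apply Lemma \ref{lem:hide} to the queries and the output of the ideal run. Its event has probability $1-o(1)$. On that event, $V$ and $V_k$ agree near every query of round $k+1$. For queries of norm at most $2\sqrt d$ this is Lemma \ref{lem:chain}(i), and near the others the cutoff vanishes. The real and ideal runs then coincide, and the output is not in $E_U$. So for some fixed $U$, the output belongs to $E_U$ with probability $o(1)$.

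\emph{The target concentrates on $E_U$.} Let $\pi'$ have potential $\frac12\|x\|^2+F(U^\top x)$. The log-densities of $\pi$ and $\pi'$ relative to the standard Gaussian have Lipschitz constants $O(\delta\sqrt d)$. By the Gaussian log-Sobolev and Talagrand inequalities \citep{bgl}, both measures are within $O(\delta\sqrt d)=o(\sqrt d)$ of the Gaussian in $\was_2$. Both therefore give mass $1-o(1)$ to the shell $3/4\le\|x\|/\sqrt d\le3/2$. Their densities are proportional there, so their total variation distance is $o(1)$.

Under $\pi'$, the vector $y=U^\top x$ has potential $\frac12\|y\|^2+F(y)$. By \eqref{eq:moment} and Lemma \ref{lem:chain}(ii), with probability at least $1-w^{-2}$,
\[
\ip{u_r}x\ge(1-a)\Lambda a^r-4w(r+1)^{3/2}.
\]
By \eqref{eq:r}, the first term is at least $cw\kappa^{3/4}\log^2d$, while the subtracted term is at most $4w\kappa^{3/4}\log^{3/2}d$. The difference exceeds $w$ for large $d$. Hence $\pi(E_U)=1-o(1)$ for every $U$.
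\end{proof}

\subsection{Proximal queries}

We allow the step $t=\infty$, for which the query returns the minimizer of $V$. An algorithm can then translate the minimizer to the origin at the cost of one round, so we need not arrange $\nabla V(0)=0$. Set
\begin{gather*}
M=\kappa/50,\qquad D=\lfloor d^{1/8}/2\rfloor,\qquad m=2D^7,\\
N=\lceil\sqrt M\log D\rceil,\qquad \Lambda=D^{1/4},\qquad w=D^{1/50}.
\end{gather*}
By choosing $\kappa_0$ large and $c$ small, we may assume that $M$ and $D$ exceed any given constant, and that $M$ and $\log Q$ are at most $D^{1/100}$. Below, $o(1)$ refers to $D\to\infty$.

The variables are $p=(x,s)\in\R^D\times\R^D$ and $z\in\R^{D\times m}$. The remaining coordinates of $\R^d$ are independent standard Gaussians and play no role. Superscripts denote standard coordinates. Define
\[
\theta_j(\tau)=\frac1{\sqrt M}+\frac{(-1)^j\tau}{\sqrt m},\qquad
G(s,z)=\frac M2\sum_{a=1}^D\sum_{j=1}^m\sum_\pm\bigl(\pm z^{a,j}-\theta_j(s^a)\bigr)_+^2.
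\]
This function is convex and $2M$-smooth. When $\theta_j(s^a)\ge0$, the innermost sum is the squared distance from $z^{a,j}$ to $[-\theta_j(s^a),\theta_j(s^a)]$. Changing $s^a$ widens half of these intervals and narrows the other half, at a cost in entropy.

For orthonormal $u_0,\dots,u_N\in\R^D$, write $x_i=\ip{u_i}x$ and $s_i=\ip{u_i}s$, with $x_{-1}=s_{-1}=0$. Let $\psi(0)=0$ and $\psi'(\tau)=\min(\Lambda,M\tau_+)$, and define
\[
\phi_i(p)=x_{i-1}-x_i+2(s_{i-1}+s_i),\qquad
P(p)=\Lambda\phi_0(p)+\sum_{i=1}^N\psi(\phi_i(p)-7w).
\]
Since $\sum_i\phi_i(p)^2\le20\|p\|^2$, the function $P$ is convex and $20M$-smooth. It is Lipschitz with constant $\Gamma=5\Lambda\sqrt{N+1}=o(\sqrt D)$, and $P(0)=0$. Choose $\chi$ equal to $1$ on $[0,3]$ and supported in $[0,4)$, and set
\[
V(p,z)=\tfrac12\|p\|^2+\tfrac12\|z\|^2+G(s,z)+\chi(\|p\|/\sqrt D)P(p).
\]
Define $P_k$ and $V_k$ by keeping only the terms $i\le k$. Then $V\ge V_k$. By Lemma \ref{lem:cutoff}, the Hessians of $V$ and $V_k$ have eigenvalues in $[1/2,22M+2]$, so their condition numbers are at most $\kappa$.

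\begin{lemma}\label{lem:proxhide}
Consider an algorithm with $r\le N$ rounds. With probability $1-o(1)$, its output satisfies $\|x\|>5\sqrt D$ or $|x_r|\le w$.
\end{lemma}

\begin{proof}
Consider a proximal query $(t,y)$ in round $k+1$ of the ideal run, and let $(p,z)$ be its answer. Since $V\ge V_k$, this answer is correct for $V$ whenever $V(p,z)=V_k(p,z)$. That holds if $\|p\|\ge4\sqrt D$. Suppose then that $\|p\|<4\sqrt D$. We need to show that $\phi_i(p)\le7w$ for $i>k$.

Put $\mu=1+1/t\ge1$ and $(\hat p,\hat z)=y/(1+t)$. The answer minimizes
\[
\frac\mu2\|p-\hat p\|^2+\frac\mu2\|z-\hat z\|^2+G(s,z)+\chi(\|p\|/\sqrt D)P_k(p).
\]
On the ball $\|p\|<4\sqrt D$ all the $\theta_j(s^a)$ are positive. There, minimizing the two middle terms over $z$ gives
\[
\Psi(s)=\frac{M\mu}{2(M+\mu)}\sum_{a,j}\bigl(|\hat z^{a,j}|-\theta_j(s^a)\bigr)_+^2.
\]
This formula defines a convex, $\mu$-smooth function on all of $\R^D$, which depends only on the query. The optimality condition for $p$ is
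\begin{equation}\label{eq:opt}
(\mu+\nu)p+(0,\nabla\Psi(s))=\mu\hat p-\sum_{i=0}^k\lambda_i\nabla\phi_i,
\end{equation}
where $\lambda_i\in[0,\Lambda]$. The scalar $\nu$ comes from differentiating the cutoff, and $|\nu|\le C\Gamma/\sqrt D\le1/2$.

For fixed $\omega=(\nu,\lambda_0,\dots,\lambda_k)$, the vector $u_k$ enters the right side of \eqref{eq:opt} only through the term $\lambda_k(u_k,-2u_k)$. Let $\bar p(\omega)=(\bar x,\bar s)$ solve \eqref{eq:opt} with this term deleted. The left side is the gradient of a $\frac12$-strongly convex function. So $\bar p(\omega)$ exists and is unique for every $\omega\in[-\frac12,\frac12]\times[0,\Lambda]^{k+1}$, and for the actual $\omega$ we have $\|p-\bar p(\omega)\|\le5\Lambda$.

The $x$-block of \eqref{eq:opt} is linear. The $s$-block is the gradient of a convex, $(2\mu+\nu)$-smooth function, and is therefore cocoercive. These two facts give
\[
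x_k=\bar x_k+\frac{\lambda_k}{\mu+\nu},\qquad s_k\le\bar s_k-\frac{2\lambda_k}{2\mu+\nu}.
\]
Since $2\mu+\nu\le4(\mu+\nu)$, we conclude that
\begin{equation}\label{eq:block}
x_k+2s_k\le\bar x_k+2\bar s_k.
\end{equation}
In words, pulling on one link does not tighten the next.

The actual $\omega$ depends on $u_k$, so we use a grid. For each deterministic $\omega'$, the vector $\bar p(\omega')$ has level $k$. The box above contains at most $D^{2N+4}$ points whose coordinates are multiples of $1/D$. If $\omega'$ is one nearest to $\omega$, strong convexity gives
\[
\|\bar p(\omega')-\bar p(\omega)\|\le\frac2D\bigl(\|\bar p(\omega)\|+5\sqrt{N+1}\bigr)\le1,
\]
and in particular $\|\bar p(\omega')\|\le5\sqrt D$.

Apply Lemma \ref{lem:hide} to the $x$- and $s$-blocks of all ideal queries, proximal answers, grid vectors $\bar p(\omega')$, and the output. The logarithm of their number is $O(\log Q+N\log D)=o(w^2)$, so the event of the lemma has probability $1-o(1)$. On that event, \eqref{eq:block} gives $x_k+2s_k\le3w+3$. Since the answer has level $k+1$, we also have $|x_i|,|s_i|\le w$ for $i>k$. Hence $\phi_i(p)\le6w+3\le7w$ for all $i>k$, as required.

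A value or gradient query in round $k+1$ has level $k$. Either the cutoff vanishes near it, or $\phi_i\le6w$ there for all $i>k$. In both cases $V=V_k$ near the query. The real and ideal runs therefore coincide, and the claim follows because the ideal output has level $r$.
\end{proof}

\begin{lemma}\label{lem:target}
Let $r\le\sqrt M\log D/200$. For every choice of the $u_i$, the measure $\pi\propto e^{-V}$ gives probability $1-o(1)$ to the event $\{\|x\|\le3\sqrt D,\ x_r>w\}$.
\end{lemma}

\begin{proof}
Integrating out $z$ shows that $p$ has potential
\[
\tfrac12\|p\|^2+\sum_aW(s^a)+\chi(\|p\|/\sqrt D)P(p),
\]
where $W$ is even, and convex by Pr\'ekopa's theorem. For $|\tau|\le\frac12\sqrt{m/M}$, rescaling the variables of integration gives
\[
W(\tau)=\text{const}-\frac m2\sum_\pm\log Z\bigl(1\pm\tau\sqrt{M/m}\bigr),
\]
where
\[
Z(u)=2\int_0^ue^{-v^2/(2M)}dv+2\int_0^\infty e^{-v^2/2-(v+u)^2/(2M)}dv.
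\]
As $M\to\infty$, $Z$ converges to $2u+\sqrt{2\pi}$ in $C^3([1/2,3/2])$. In particular, $-(\log Z)''(1)\to4/(2+\sqrt{2\pi})^2>1/6$. For large $M$, Taylor's formula therefore gives
\[
\tfrac12\tau^2+W(\tau)=W(0)+\tfrac K2\tau^2+O(M^{3/2}m^{-1/2}|\tau|^3),\qquad K\ge M/6.
\]
On the ball $\|p\|\le3\sqrt D$, the remainders sum to $o(1)$ and the cutoff equals $1$.

Let $\pi'$ have potential $\frac12\|x\|^2+\frac K2\|s\|^2+P(p)$. Both $\pi'$ and the law of $p$ under $\pi$ have $\frac12$-strongly convex potentials on $\R^{2D}$, with gradients of norm $O(\Lambda)$ at the origin. Under either law, \eqref{eq:moment} gives $\E\|p\|\le2\sqrt D+O(\Lambda)$, and the Poincar\'e inequality gives $\operatorname{Var}\|p\|\le2$. So both give the ball mass $1-o(1)$, and their total variation distance is $o(1)$.

Under $\pi'$, the coordinates $(x_i,s_i)_{i\le N}$ have the $1$-strongly convex potential $\mathcal E=\frac12\sum_ix_i^2+\frac K2\sum_is_i^2+P$. Its derivatives are
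\[
\partial_{x_i}\mathcal E=x_i-\lambda_i+\lambda_{i+1},\qquad
\partial_{s_i}\mathcal E=Ks_i+2(\lambda_i+\lambda_{i+1}),
\]
where $\lambda_0=\Lambda$, $\lambda_{N+1}=0$, and $\lambda_i=\psi'(\phi_i-7w)$ otherwise. By the intermediate value theorem, there is $q\in(0,1)$ with
\[
(1-q)^2=\frac4K(1+q)^2+\frac qM.
\]
For large $M$, it satisfies $1/(2\sqrt M)\le1-q\le10/\sqrt M$. Consider the point
\[
x_i^\circ=\Lambda q^i(1-q),\qquad s_i^\circ=-\frac{2\Lambda q^i(1+q)}K.
\]
At this point, $\phi_i=\Lambda q^i/M$ for $1\le i\le N$, so $|\lambda_i-\Lambda q^i|\le7Mw$. Also $\Lambda q^{N+1}\le1$. The derivatives above would vanish if every $\lambda_i$ were equal to $\Lambda q^i$. Hence $\|\nabla\mathcal E\|\le CMw\sqrt N\le D^{1/20}$ at this point, and the minimizer of $\mathcal E$ is within $D^{1/20}$ of it.

Finally, $q^r\ge e^{-20r/\sqrt M}\ge D^{-1/10}$, so $x_r^\circ\ge\frac12D^{1/4-1/10-1/200}\ge D^{1/8}$. By \eqref{eq:moment}, with probability $1-o(1)$ we have $x_r\ge D^{1/8}-2D^{1/20}>w$.
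\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prox}]
Let $r=\lfloor\sqrt M\log D/200\rfloor$. Suppose that an algorithm for $\mathcal C(d,\kappa)$ has error at most $0.99$ and uses at most $r-1$ rounds. Find the minimizer $y^*$ of $V$ in one round, and apply the algorithm to $y\mapsto V(y^*+\sqrt2\,y)$, which belongs to $\mathcal C(d,\kappa)$. This samples $\pi$ with error at most $0.99$ in $r$ rounds, for every choice of the $u_i$.

By Lemma \ref{lem:proxhide}, there is a choice for which the output lies in the event of Lemma \ref{lem:target} with probability $o(1)$. That event has probability $1-o(1)$ under $\pi$, which is a contradiction. Therefore $R_{\prox}\ge r\ge c\sqrt\kappa\log d$.
\end{proof}

\end{document}
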